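# Smoothed complexity of the PAL-APG method for QP and an application to LP

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper bounds the number of first-order iterations needed to find the optimal active set of a convex quadratic program with $n$ variables and $m$ equality constraints. The Hessian $Q\succeq0$ and the constraint matrix $A$ are arbitrary. The entries of the linear term and of the right-hand side are independent, with densities at most $\phi$. Each variable ranges over an interval of length at most $R$, and the multipliers are confined to $[-B,B]$. With probability at least $1-\delta$, a proximal augmented Lagrangian (PAL) method with restarted accelerated proximal gradient (APG) inner iterations finds the exact active set after
$$\tilde O\Big(1+\sqrt{n\phi R\|Q\|/\delta}+\sqrt{mnRB}\,\phi\|A\|/\delta\Big)$$
matrix-vector products. No condition number appears. If the bound on the multipliers is inactive, one linear system then gives the exact solution. The proof rests on an error bound, sharp up to a logarithm, for maximal monotone inclusions with bounded domain and random right-hand side. We also give a family of linear programs and a family of box-constrained quadratic programs on which $\tilde O(n)$ products suffice for accuracy $n^{-40}$, while every algorithm that sees the matrices only through products needs $\Omega(n)$.

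## 1 Introduction

This paper is concerned with the convex quadratic programming (QP) problem
$$\min\ f(x)=\tfrac12x^TQx+r^Tx\quad\text{s.t.}\quad Ax=b,\quad x\in X,\tag{1}$$
where $Q$ is symmetric positive semidefinite, $A$ is $m\times n$, and $X$ is a product of $n$ closed intervals with lengths in $(0,R]$. The constraint $x\ge0$ is covered by taking $X=[0,R]^n$ with $R$ larger than the entries of a solution.

Wang and Yu [20] solve such problems by the PAL-Hom method. Its outer iteration is the proximal augmented Lagrangian (PAL) method [16]. In each subproblem, the accelerated proximal gradient (APG) method [4, 15] predicts the active set and a homotopy corrects the prediction. In their experiments few corrections are needed, even at condition numbers above $10^{13}$. This raises the question of how long a first-order method must run before its prediction is right, and whether the conditioning of $Q$ and $A$ matters.

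The theory of active-set identification [8, 12, 9] gives answers in terms of error-bound constants and complementarity margins. These can be arbitrarily bad for data of bounded norm. Almost every choice of $r$ and $b$ is known to be nondegenerate [19], and monotone maps are differentiable almost everywhere [13], but these results give no iteration count.

Smoothed analysis [18] does give counts. The results for first-order methods that we know of take the matrix to be random. They cover the perceptron [6], zero-sum games [2] and linear programming (LP) [21]. The closest is due to Xiong [21]. For LPs with a sub-Gaussian matrix, the restarted primal-dual hybrid gradient method finds the optimal basis in $\tilde O(n^{2.5}m^{0.5}/\delta)$ iterations with probability $1-\delta$, and in $\tilde O(n^{2.5}/\delta)$ iterations for a Gaussian matrix. A random matrix, however, has none of the structure for which first-order methods are used. For the simplex method, Bach et al. [3] give a polynomial bound under scaling assumptions with the matrix left unperturbed.

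We let $Q$ and $A$ be arbitrary and assume only that the entries of $r$ and $b$ are independent, with densities at most $\phi$. One example is fixed vectors plus Gaussian noise of standard deviation $1/\phi$. We confine the multipliers to $\Lambda=[-B,B]^m$, that is, we solve
$$\min_{x\in X}\ \max_{\lambda\in\Lambda}\ f(x)-\lambda^T(Ax-b).\tag{2}$$
Every Karush-Kuhn-Tucker (KKT) pair of (1) with $\lambda\in\Lambda$ is a saddle point of (2).

Our main result is the iteration bound stated in the abstract. When $\phi$, $R$, $B$, $\|Q\|$, $\|A\|$ and $1/\delta$ are bounded, it is $\tilde O(\sqrt{n(m+1)})$. This is $\tilde O(\sqrt n)$ for box constraints and $\tilde O(\sqrt{mn})$ for LP. If in addition $m\le n$ and the matrices have $O(n)$ nonzeros, the active set is found in $\tilde O(n^{3/2})$ and $\tilde O(n^2)$ arithmetic operations, respectively. Neither our model nor that of [21] contains the other.

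The main tool is an error bound for general monotone operators. Varying one random coordinate at a time is the idea of the isolation lemma [14, 5]. For saddle-point problems this does not control the skew-symmetric part of the solution map. We control that part by an area inequality in each coordinate plane, of the kind studied by Alberti and Ambrosio [1]. The same inequality yields our lower bound for general algorithms.

Section 2 proves the error bound. Section 3 uses it to predict the active set, and Section 4 specializes the result to LP. Section 5 contains the lower bounds. Norms are Euclidean or spectral unless marked otherwise, arithmetic is exact, and $\tilde O$ hides polylogarithmic factors in the parameters.

## 2 An error bound for random monotone inclusions

In this section, $Z\subset\mathbb R^N$ is a closed box with side lengths $R_i>0$, and $q\in\mathbb R^N$ has independent entries with densities at most $\phi_i$. For $\delta\in(0,1)$, put
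$$w_i=\phi_iR_i,\qquad W=\sum_iw_i,\qquad \kappa(\delta)=\frac{200\,W}{\delta}\ln\frac{eN}{\delta}.$$

### 2.1 Smooth monotone maps

Let $S:\mathbb R^N\to Z$ be continuously differentiable and monotone, and let $\omega_{ij}=\partial_iS_j-\partial_jS_i$. Define
$$a_i(q)=\sup_{\rho\ne0}\frac{S_i(q+\rho e_i)-S_i(q)}{\rho},\qquad
K_{ij}(q)=\sup_{\rho,h\ne0}\frac1{\rho h}\int_0^\rho\!\!\int_0^h|\omega_{ij}(q+se_i+te_j)|\,dt\,ds.$$
These quantities involve only the coordinate lines and planes through $q$. Nevertheless, they control $S$ in every direction.

**Lemma 1.** *Let $\alpha=\sum_ia_i(q)$. For every $g\in\mathbb R^N$,*
$$\|S(q+g)-S(q)\|\le\big(7\alpha+2\|K(q)\|_F\big)\|g\|.$$

*Proof.* We may assume that $\alpha$ and $K$ are finite and, after translations, that $q=0$ and $S(0)=0$.

Let $i\ne j$, and integrate $S$ around the triangle $0\to\rho e_i\to he_j\to0$. By monotonicity, the first side contributes at least $0$, and the second contributes at least
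$$\langle S(\rho e_i),he_j-\rho e_i\rangle\ge hS_j(\rho e_i)-a_i\rho^2 .$$
The third contributes at least $-a_jh^2/2$. By Green's theorem, the total is at most $|\rho h|K_{ij}$. Hence
$$hS_j(\rho e_i)\le a_i\rho^2+\tfrac12a_jh^2+|\rho h|K_{ij}.$$
Give $h$ the sign of $S_j(\rho e_i)$, divide by $|h|$, and take the infimum over $|h|$. We obtain
$$|S_j(\rho e_i)|\le\big(\sqrt{2a_ia_j}+K_{ij}\big)|\rho|,$$
which is also true for $j=i$. Writing $K_i$ for the $i$-th row of $K$, we have
$$\|S(\rho e_i)\|\le\big(\sqrt{2a_i\alpha}+\|K_i\|\big)|\rho|.$$

Now let $y=S(g)$. From $\langle y-S(\rho e_i),g-\rho e_i\rangle\ge0$,
$$\rho y_i\le\|y\|\|g\|+a_i\rho^2+|\rho|\big(\sqrt{2a_i\alpha}+\|K_i\|\big)\|g\|.$$
Optimizing over $\rho$ in the same way gives
$$|y_i|\le2\sqrt{a_i\|y\|\|g\|}+\big(\sqrt{2a_i\alpha}+\|K_i\|\big)\|g\|.$$
Therefore $\|y\|\le2\sqrt{\alpha\|y\|\|g\|}+(\sqrt2\,\alpha+\|K\|_F)\|g\|$. The first term is at most $\frac12\|y\|+2\alpha\|g\|$, and the claim follows. ∎

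**Lemma 2.** *For $t>0$ and $i\neq j$,*
$$\mathbb P(a_i>t)\le 2w_i/t,\qquad\mathbb E\,\omega_{ij}^2\le4w_iw_j,\qquad\mathbb E\,K_{ij}^2\le256\,w_iw_j.$$

*Proof.* We use the one-sided maximal operators $\mathcal M^\pm g(s)=\sup_{h>0}\frac1h\int_0^h|g(s\pm t)|\,dt$. They satisfy [11]
$$|\{\mathcal M^\pm g>t\}|\le\|g\|_{L^1}/t,\qquad\|\mathcal M^\pm g\|_{L^2}\le2\|g\|_{L^2}.$$

Fix all entries of $q$ except $q_i$. On this line, $\partial_iS_i$ is nonnegative and has integral at most $R_i$. Since $a_i=\max_\pm\mathcal M^\pm\partial_iS_i$, the first claim follows.

Next, fix all entries except $q_i$ and $q_j$. The planar map $G=(S_i,S_j)$ is monotone, so its Jacobian $Y$ has a positive semidefinite symmetric part. Thus, for $\varepsilon>0$,
$$\det(Y+\varepsilon I)=\det\big(\tfrac12(Y+Y^T)+\varepsilon I\big)+\tfrac14\omega_{ij}^2\ge\tfrac14\omega_{ij}^2.$$
The map $G+\varepsilon\,\mathrm{id}$ is injective, and it sends $[-\rho,\rho]^2$ into a rectangle of area $(R_i+2\varepsilon\rho)(R_j+2\varepsilon\rho)$. Change variables, let $\varepsilon\to0$, and then let $\rho\to\infty$. This gives
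$$\iint\omega_{ij}^2\,dq_i\,dq_j\le4R_iR_j.$$

Moreover, $K_{ij}$ is at most the largest of the four functions $\mathcal M_i^\pm\mathcal M_j^\pm\omega_{ij}$, where the subscript indicates the variable. Hence $\iint K_{ij}^2\le64\iint\omega_{ij}^2$. The density of $(q_i,q_j)$ is at most $\phi_i\phi_j$, which proves the other two claims. ∎

### 2.2 Maximal monotone operators

**Theorem 1.** *Let $T$ be a maximal monotone operator with $\operatorname{dom}T\subset Z$. Almost surely, $q\in T(z)$ has exactly one solution $z^*$. With probability at least $1-\delta$,*
$$\|z-z^*\|\le\kappa(\delta)\,\operatorname{dist}(q,T(z))\qquad\text{for all }z\in\operatorname{dom}T.\tag{3}$$

*Proof.* The operator $S=T^{-1}$ is maximal monotone with bounded range. It is therefore nonempty everywhere and has a closed graph [17, Ch. 12].

Suppose first that $S$ is smooth. Put $\ell=\ln(eN/\delta)\ge1$ and $\tau=22W\ell/\delta$. Integrating the tail bound in Lemma 2 and using the concavity of the logarithm,
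$$\sum_i\mathbb E\min(a_i,\tau)\le\sum_i2w_i\Big(1+\ln\frac{\tau}{2w_i}\Big)\le2W\Big(1+\ln\frac{N\tau}{2W}\Big)=2W\big(\ell+\ln(11\ell)\big)\le7W\ell.$$
If $\alpha>\tau$, then $\sum_i\min(a_i,\tau)\ge\tau$, so $\mathbb P(\alpha>\tau)\le7\delta/22$. Also,
$$\mathbb P(\|K\|_F>\tau)\le256W^2/\tau^2\le0.53\,\delta.$$
Since $9\tau\le\kappa(\delta)$, Lemma 1 shows that, with probability at least $1-\delta$,
$$\|S(q')-S(q)\|\le\kappa(\delta)\|q'-q\|\tag{4}$$
for all $q'$.

For general $S$, let $E$ be the set of points where $S$ is single-valued. On a line parallel to $e_i$, the intervals $\{z_i:z\in S(q)\}$ have disjoint interiors by monotonicity, so only countably many of them are nondegenerate. By Fubini's theorem, $E$ has full measure. Since the graph is closed and the range is bounded, $S$ is continuous at every point of $E$.

Let $S^k$ be the convolution of $S$ with a smooth probability density supported in the ball of radius $1/k$. Then $S^k$ is smooth and monotone, takes values in $Z$, and converges to $S$ on $E$. With probability at least $1-\delta$, we have $q\in E$ and (4) holds for infinitely many of the maps $S^k$. For such $q$, (4) holds for $S$ and all $q'\in E$.

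Finally, let $q'$ be arbitrary, $z\in S(q')$ and $y=z-S(q)$. Choose $q^k\in E$ with $q^k=q'+y/k+o(1/k)$. Monotonicity gives $\langle S(q^k)-z,y\rangle\ge-o(1)$. Hence
$$\|y\|^2\le\langle S(q^k)-S(q),y\rangle+o(1)\le\kappa(\delta)\|q'-q\|\,\|y\|+o(1),$$
which proves (3). ∎

The constant is sharp up to the logarithm. Let $T$ be the normal cone operator of $[0,R]^N$, and let each $q_i$ be uniform on $[0,1/\phi]$. The vertices adjacent to $z^*$ show that the constant in (3) must be at least $R/\min_iq_i$. This exceeds $W/\delta$ with probability at least $\delta/2$.

### 2.3 Strict complementarity

Now let $T(z)=Mz+N_Z(z)$, where $M+M^T\succeq0$ and $N_Z$ is the normal cone. For a solution $z$ of $q\in T(z)$, let $F$ be the set of coordinates that are not at an endpoint of their interval. We call $z$ *regular* if $M_{FF}$ is nonsingular and $(Mz-q)_i\ne0$ for all $i\notin F$.

A regular solution is isolated, and hence unique, because the solution set is convex. Near such a $q$, the map $T^{-1}$ is affine. Its Jacobian is $M_{FF}^{-1}$ on $F\times F$ and zero elsewhere.

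**Lemma 3.** *Let $L>0$ with $\|M\|\le L$, and let $a$ be an endpoint of the $i$-th interval of $Z$. For $\gamma>0$ and $\delta\in(0,1)$,*
$$\mathbb P\big(|z_i^*-a|\le\gamma\ \text{ and }\ |(Mz^*-q)_i|\le L\gamma\big)\le\delta+2\phi_iL\gamma\big(2+L\kappa(\delta)\big).$$
*Moreover, $z^*$ is almost surely regular.*

*Proof.* Fix $z_i=a$ and delete the $i$-th row of the inclusion. Let $z'$ be the solution of this reduced problem, with $z'_i=a$. It does not depend on $q_i$. With probability at least $1-\delta$, the reduced problem satisfies (3).

Suppose that it does, and that the event in the lemma occurs. The other coordinates of $z^*$ solve the reduced problem with its right-hand side moved by at most $L\gamma$. Thus $\|z^*-z'\|\le\gamma+\kappa(\delta)L\gamma$, and
$$|(Mz')_i-q_i|\le L\gamma\big(2+L\kappa(\delta)\big).$$
The estimate follows because $q_i$ is independent of $z'$.

Letting $\gamma\to0$ and then $\delta\to0$ shows that, almost surely, $(Mz^*-q)_i\neq0$ for all $i\notin F$. If $M_{FF}$ were singular, adding a small null vector to $z^*_F$ would then give a second solution. ∎

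## 3 Prediction of the optimal active set

### 3.1 The PAL-APG method

The saddle points $z=(x,\lambda)$ of (2) are the solutions of $q\in Mz+N_Z(z)$, where
$$M=\begin{bmatrix}Q&-A^T\\A&0\end{bmatrix},\qquad q=\begin{bmatrix}-r\\b\end{bmatrix},\qquad Z=X\times\Lambda,\qquad N=n+m.$$
We choose the proximal parameter $d$ and the penalty $\beta$ without reference to the matrices:
$$\Gamma=\frac{3200}{\delta}\ln\frac{2eN}\delta,\qquad d=\frac1{\Gamma n\phi R},\qquad\beta=2\Gamma m\phi B.$$
Put $L=d+\|Q\|+\beta\|A\|^2$ and
$$\chi=\sqrt{L/d}=\big(1+\Gamma n\phi R\|Q\|+2\Gamma^2mn\phi^2RB\|A\|^2\big)^{1/2}.\tag{5}$$
The norms may be replaced by upper bounds. If $m=0$, we set $B=0$ and omit all terms containing $\lambda$.

The $k$-th subproblem minimizes over $X$ the function
$$\Phi_k(x)=f(x)+\frac d2\|x-x^k\|^2+\max_{\lambda\in\Lambda}\Big\{-\lambda^T(Ax-b)-\frac{\|\lambda-\lambda^k\|^2}{2\beta}\Big\}.$$
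With $\Lambda=\mathbb R^m$, this would be the proximal augmented Lagrangian of [16, 20]. The maximum is attained at $\lambda_k(x)=P_\Lambda(\lambda^k-\beta(Ax-b))$, where $P$ denotes projection. The function $\Phi_k$ is $d$-strongly convex, and its gradient $Qx+r+d(x-x^k)-A^T\lambda_k(x)$ is $L$-Lipschitz.

For a convex function $\Phi$ with $L$-Lipschitz gradient, APG starts from $\hat y^1=y^0\in X$ and $\theta_1=1$, and sets
$$y^l=P_X\big(\hat y^l-\nabla\Phi(\hat y^l)/L\big),\quad\theta_{l+1}=\frac{1+\sqrt{1+4\theta_l^2}}2,\quad\hat y^{l+1}=y^l+\frac{\theta_l-1}{\theta_{l+1}}(y^l-y^{l-1}).$$
If $\bar x$ minimizes $\Phi$ over $X$, then [4, Thm. 4.4]
$$\Phi(y^l)-\Phi(\bar x)\le2L\|y^0-\bar x\|^2/(l+1)^2.\tag{6}$$
A *cycle* consists of $\lceil4\chi\rceil$ APG iterations, after which the method is restarted. By (6), a cycle at least halves the distance to $\bar x$ whenever
$$\Phi(y)-\Phi(\bar x)\ge\tfrac d2\|y-\bar x\|^2\qquad\text{for all }y\in X.\tag{7}$$

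To predict the active set, we compute
$$p(z)=x-(Qx+r-A^T\lambda)/L.$$
Index $i$ is predicted to be at its lower bound, free, or at its upper bound according as $p_i(z)$ lies below, in, or above the $i$-th interval of $X$.

> **Algorithm 1** (PAL-APG)
>
> Choose $x^0\in X$ and $\lambda^0=0$. For $k=0,1,\dots$:
>
> 1. Starting from $x^k$, apply $\lceil\log_24\chi\rceil$ cycles to $\Phi_k$, and call the result $x^{k+1}$.
> 2. Set $\lambda^{k+1}=P_\Lambda(\lambda^k-\beta(Ax^{k+1}-b))$.

Each APG iteration uses one product with each of $Q$, $A$ and $A^T$. Write $\|z\|_D^2=d\|x\|^2+\|\lambda\|^2/\beta$ and
$$k_0=\big\lceil\log_2\big(n^2\chi^4(1+B/R)\big)\big\rceil .$$

**Theorem 2.** *Let $Q\succeq0$ and $A$ be arbitrary, and let the entries of $r$ and $b$ be independent with densities at most $\phi$. With probability at least $1-\delta$, problem (2) has a unique saddle point $z^*=(x^*,\lambda^*)$ and Algorithm 1 has the following properties.*

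*(i) $\|z^k-z^*\|_D\le2^{-k}\|z^0-z^*\|_D$ for all $k$.*

*(ii) For all $k\ge k_0$, the prediction from $p(z^k)$ is correct for every index. The first $k_0$ outer steps take $O(k_0\,\chi\log2\chi)=\tilde O(\chi)$ APG iterations.*

*(iii) If (1) has a KKT pair with $\|\lambda\|_\infty<B$, then this pair is $z^*$. Let $J$ be the free set predicted in (ii), and fix the other variables at their predicted bounds. Then $z^*$ is the unique solution of*
$$(Qx+r-A^T\lambda)_J=0,\qquad Ax=b.$$

*Proof.* Replace $(x,\lambda)$ by $(\sqrt d\,x,\lambda/\sqrt\beta)$ and $(Q,A,r,b)$ by $(Q/d,\sqrt{\beta/d}\,A,r/\sqrt d,\sqrt\beta\,b)$. The algorithm and the prediction are invariant under this scaling. In the new variables, $d=\beta=1$, $\|M\|\le L=\chi^2$, and $\|\cdot\|_D$ is the Euclidean norm.

The sides of $X$ are now at most $\tilde R$ and the entries of $r$ have densities at most $\tilde\phi$, where $\tilde\phi\tilde R=1/(\Gamma n)$. Each multiplier has $w_j=1/(\Gamma m)$. Thus $W\le2/\Gamma$, which gives
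$$\kappa(\delta/2)\le\tfrac14,\qquad\kappa(\delta/(8n))\le2n.$$

(i) With probability at least $1-\delta/2$, (3) holds with constant $1/4$. Let $\bar x$ minimize $\Phi_k$ over $X$, and put $\bar z=(\bar x,\lambda_k(\bar x))$. The optimality conditions read $q+z^k-\bar z\in T(\bar z)$. Monotonicity gives $\|z^k-\bar z\|\le\|z^k-z^*\|$, and then (3) gives
$$\|\bar z-z^*\|\le\tfrac14\|z^k-z^*\|.$$
The map $\lambda_k$ is $\|A\|$-Lipschitz, $1+\|A\|^2\le\chi^2$, and $\Phi_k$ satisfies (7). Hence
$$\|z^{k+1}-\bar z\|\le\chi\|x^{k+1}-\bar x\|\le\tfrac14\|x^k-\bar x\|\le\tfrac14\|z^k-z^*\|.$$
Adding the two estimates proves (i).

(ii) Let $\gamma=2\tilde R/(n\chi^4)$, and let $a$ be an endpoint of the $i$-th interval of $X$. Since $x^*=P_X(p(z^*))$, the inequality $|p_i(z^*)-a|\le\gamma$ implies both $|x_i^*-a|\le\gamma$ and $|(Mz^*-q)_i|\le L\gamma$. By Lemma 3, its probability is at most
$$\frac\delta{8n}+8n\tilde\phi\chi^4\gamma=\frac\delta{8n}+\frac{16}{\Gamma n}\le\frac{\delta}{4n}.$$
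So, with probability at least $1-\delta/2$, every $p_i(z^*)$ is more than $\gamma$ away from both endpoints.

The map $p$ is $\sqrt2$-Lipschitz, and the choice of $d$ and $\beta$ gives $\|z^0-z^*\|^2\le n\tilde R^2(1+B/(2R))$. By (i), $\|p(z^k)-p(z^*)\|<\gamma$ for $k\ge k_0$. This proves (ii).

(iii) The KKT pair is a saddle point of (2), so it equals $z^*$. All multipliers are then free, and the matrix of the system is $M_{FF}$. It is almost surely nonsingular by Lemma 3. ∎

The proof of (i) does not use that $f$ is quadratic. It applies to $f_0(x)+r^Tx$ for any convex $f_0$ with Lipschitz gradient, with the Lipschitz constant in place of $\|Q\|$.

### 3.2 APG for box-constrained problems

For $m=0$ no outer iteration is needed. Moreover, most indices are predicted correctly after a number of iterations that does not depend on $n$.

**Theorem 3.** *Let $m=0$, let $Q\succeq0$ be arbitrary, and let the entries of $r$ be independent with densities at most $\phi$. Apply APG directly to $f$.*

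*(i) Run $l$ iterations without restart, with any positive $L\ge\|Q\|$, and put $\eta=(L^2R^2/(\phi l^2))^{1/3}$. Predict that $i$ is at its lower bound if $\nabla_if(y^l)>\eta$, at its upper bound if $\nabla_if(y^l)<-\eta$, and free otherwise. The expected fraction of wrong predictions is at most $8(\phi RL/l)^{2/3}$.*

*(ii) Run $k$ cycles with the parameters of Section 3.1. With probability at least $1-\delta$, every cycle at least halves the distance to $x^*$, and the prediction from $p$ is entirely correct for $k\ge k_0$. The first $k_0$ cycles take $\tilde O(1+\sqrt{n\phi R\|Q\|/\delta})$ iterations.*

*Proof.* (i) Let $g^*=\nabla f(x^*)$. By (6),
$$\|\nabla f(y^l)-g^*\|^2\le L(y^l-x^*)^TQ(y^l-x^*)\le2L\big(f(y^l)-f(x^*)\big)\le4nL^2R^2/l^2.$$
Thus at most $4nL^2R^2/(l\eta)^2$ indices have a gradient error greater than $\eta$. Any other index is mispredicted only if $x_i^*$ is at an endpoint and $|g_i^*|\le2\eta$.

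In that case $x^*$ equals the minimizer $x'$ on the corresponding facet, which does not depend on $r_i$. The sign of $g_i^*=(Qx')_i+r_i$ is determined by the endpoint, so the probability is at most $2\phi\eta$ for each endpoint. The expected fraction is therefore at most $4L^2R^2/(l\eta)^2+4\phi\eta$, which is the stated bound.

(ii) Work on the event used in the proof of Theorem 2. In the original variables, (3) holds with $\kappa=1/(4d)$. Given $y\in X$, put $g=(y-x^*)/(2\kappa)$, and let $x^g$ minimize $f(x)-g^Tx$ over $X$. Then $\|x^g-x^*\|\le\kappa\|g\|$, and
$$f(y)-f(x^*)\ge f(y)-f(x^g)\ge g^T(y-x^g)\ge g^T(y-x^*)-\kappa\|g\|^2=d\|y-x^*\|^2.$$
So $f$ itself satisfies (7), and the proof of Theorem 2(ii) applies. ∎

## 4 An application to LP

We now take $Q=0$, $r=c$ and $m\ge1$:
$$\min\ c^Tx\quad\text{s.t.}\quad Ax=b,\quad x\ge0.\tag{8}$$
The first part of the next theorem depends on a bound for the solution. The second needs only bounds on the data.

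**Theorem 4.** *Let $A$ be arbitrary, and let the entries of $b$ and $c$ be independent with densities at most $\phi$.*

*(i) Fix $R,B>0$ and take $X=[0,R]^n$. The following holds with probability at least $1-\delta$. If (8) has a primal-dual optimal pair with $\|x\|_\infty<R$ and $\|\lambda\|_\infty<B$, then Algorithm 1 finds an optimal basis within*
$$\tilde O\big(1+\sqrt{mnRB}\,\phi\|A\|/\delta\big)$$
*products with $A$ and $A^T$.*

*(ii) Add the constraints $x\le\mathbf 1$, and suppose that $\|A\|\le1$ and $\|c\|_\infty\le1$. Take $R=1$ and $B=3mn\phi/\delta$. With probability at least $1-2\delta$, either the problem is infeasible, or Algorithm 1 finds an optimal basis and the values of the nonbasic variables within $\tilde O(mn(\phi/\delta)^{3/2})$ products.*

*Proof.* (i) Apply Theorem 2. For $Q=0$, the system in part (iii) is nonsingular exactly when $A_J$ is square and nonsingular. Hence $J$ is an optimal basis.

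(ii) Let $\rho=\delta/(2m\phi)$. The convex set $AX$ meets each coordinate line in an interval. So the probability that $b\in AX$ while some $b\pm\rho e_j\notin AX$ is at most $2m\phi\rho=\delta$.

Outside this event, suppose that the problem is feasible, and let $(x,\lambda)$ be a KKT pair. Choose $x'\in X$ with $Ax'=b\pm\rho e_j$. Since $x$ minimizes the Lagrangian over $X$,
$$\pm\rho\lambda_j\le c^T(x'-x)\le n.$$
Thus $\|\lambda\|_\infty\le n/\rho<B$. The claim follows from Theorem 2 and (5). ∎

## 5 Lower bounds

### 5.1 The APG method

The bound of Theorem 3(ii) is sharp for APG in all its parameters, up to logarithms.

**Proposition 1.** *Let $n\ge2$, $X=[0,R]^n$ and $Q=\|Q\|e_1e_1^T$, and let the $r_i$ be independent and uniform on $[-1/\phi,0]$. Start APG at $0$, with any $L\ge\|Q\|>0$ and any restarts. With probability at least $\delta/2$, the $l$-th iterate is at distance at least $R/2$ from $x^*$, and the prediction from $p$ is wrong, whenever*
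$$(l+1)^2\le(n-1)\phi R\|Q\|/(2\delta).$$

*Proof.* With probability at least $1-e^{-\delta}\ge\delta/2$, some $i\ge2$ has $0<|r_i|\le\delta/((n-1)\phi)$. For this index, $x_i^*=R$. The momentum coefficients lie in $[0,1]$, so induction gives $0\le y_i^l-y_i^{l-1}\le l|r_i|/L$. Hence $y_i^l\le p_i(y^l)\le(l+1)^2|r_i|/L\le R/2$. ∎

### 5.2 Arbitrary algorithms

Braverman et al. [7] obtained lower bounds for linear regression from the fact that the unqueried part of a Gaussian matrix can still make it nearly singular. We combine this idea with Lemma 2. Making a basis matrix $t$-close to singular costs only a factor $t$ in probability, whereas an *optimal* basis is that close to singular with probability $O(t^2)$, up to factors polynomial in $n$.

**Theorem 5.** *Let $X=[-1,1]^n$, and let $A$ be $m\times n$ with $N(0,1/n)$ entries. All entries of $A$, $r$ and $b$ are independent. Consider two tasks.*

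*(i) Let $m=n$, and let the entries of $r$ and $b$ be uniform on $[-\frac1{30},\frac1{30}]$. Given $r$, $b$ and products with $A$ and $A^T$, find the saddle point of (2) with $Q=0$ and $B=1$. This is the primal-dual solution of the LP $\min_{x\in X}r^Tx+\|Ax-b\|_1$.*

*(ii) Let $m=\lfloor n/100\rfloor$, let $b$ be standard Gaussian, and let the $r_i$ be uniform on $[-\sigma,\sigma]$ with $\sigma=1/(n\ln n)$. Given $r-A^Tb$ and products with $A^TA$, find the minimizer of $\frac12x^TA^TAx+(r-A^Tb)^Tx$ over $X$.*

*In both cases, any adaptive randomized algorithm that uses at most $n/1000$ products gets within distance $n^{-40}$ of the answer with probability $o(1)$ as $n\to\infty$. For any fixed $\delta$, $\tilde O(n)$ products suffice with probability at least $1-\delta-o(1)$.*

*Proof.* We have $\|A\|\le3$ with probability $1-o(1)$. The upper bounds then follow from Theorem 2(i), conditionally on $A$, and from Theorem 3(ii), conditionally on $A$ and $b$. In both cases $\chi=O(n\log n)$.

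For the lower bounds, let $\theta=0$ in (i) and $\theta=1$ in (ii). Let $z^*=(x^*,\lambda^*)$ solve $q\in Mz+N_Z(z)$, where
$$M=\begin{bmatrix}0&-A^T\\A&\theta I\end{bmatrix},\qquad q=(-r,b),\qquad Z=[-1,1]^{n+m}.$$
Let $\mathcal J$ and $\mathcal I$ be the free coordinates of $x^*$ and $\lambda^*$, and put $C=A_{\mathcal I\mathcal J}$. Almost surely $z^*$ is regular, so $C$ has full column rank, and $C$ is square if $\theta=0$. Whenever $C$ is square,
$$M_{FF}^{-1}=\begin{bmatrix}\theta C^{-1}C^{-T}&C^{-1}\\-C^{-T}&0\end{bmatrix}.\tag{9}$$

**Step 1: $C$ is large and square with probability $1-o(1)$.**

In case (i), comparing the objective at $x^*$ and at $0$ gives $\|Ax^*\|_1\le2\|b\|_1+\|r\|_1\le n/10$. For $s\in\{\pm1\}^n$, the vector $As$ is standard Gaussian. The $\ell_1$-ball of radius $n/5$ has volume at most $(2e/5)^n$. Hence $\|As\|_1\ge n/5$ for all such $s$, except with probability
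$$2^n(2\pi)^{-n/2}(2e/5)^n\le0.9^n.$$
Taking $s$ nearest to $x^*$, we get $n/10\le\|A(x^*-s)\|_1\le3\sqrt{n|\mathcal J|}$. Thus $|\mathcal J|\ge n/900$.

In case (ii), $\lambda^*$ maximizes $b^T\lambda-\frac12\|\lambda\|^2-\|A^T\lambda-r\|_1$ over $[-1,1]^m$. Comparison with $0$ gives
$$\|A^T\lambda^*\|_1\le\|b\|\|\lambda^*\|+2\sigma n.$$
Gordon's inequality [10] gives $\mathbb E\min_{\|y\|=1}\|A^Ty\|_1\ge\sqrt{2n/\pi}-\sqrt m$. By Gaussian concentration, outside an exponentially unlikely event this minimum is at least $0.6\sqrt n$ and $\|b\|\le0.2\sqrt n$. Then $\|\lambda^*\|\le5\sigma\sqrt n<1$. Consequently $|\mathcal I|=m$, $\lambda^*=b-Ax^*$, and $x^*$ is the answer to task (ii).

The map $b\mapsto\lambda^*$ is a proximal map, so it is Lipschitz. At a regular solution its Jacobian is the projector onto $\ker C^T$, which has trace $|\mathcal I|-|\mathcal J|$. Gaussian integration by parts gives
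$$\mathbb E(|\mathcal I|-|\mathcal J|)=\mathbb E\,b^T\lambda^*\le\sigma n+o(1)=o(1).$$
So $C$ is square of order $m$ with probability $1-o(1)$.

**Step 2: a good event.** In both cases $W=O(n^2\log n)$ and $\phi_i=O(n\log n)$. Put $\gamma=n^{-7}$. Conditionally on $A$ with $\|A\|\le3$, apply Theorem 1 with $\delta=1/n$ and Lemma 3 with $\delta=n^{-2}$ and $L=4$. We obtain an event $\mathcal G$ of probability $1-o(1)$ on which:

- $\|A\|\le3$ and the conclusions of Step 1 hold;
- $\|C^{-1}\|\le\|M_{FF}^{-1}\|\le\kappa(1/n)\le n^4$;
- $|z_i^*|<1-\gamma$ for $i\in F$, and $|(Mz^*-q)_i|>4\gamma$ for $i\notin F$.

**Step 3: optimal bases are rarely near singular.** Let $t=n^{-6}$. Let $\mathcal B$ be the set of pairs $(A,q)$ whose solution is regular, with $C$ square and $\|C^{-1}\|\ge1/(3t)$.

Fix $A$, and apply Lemma 2 to the smoothed maps $S^k$ from the proof of Theorem 1. At a regular solution with square $C$, (9) shows that $|\omega_{ij}|=2|(C^{-1})_{ij}|$ for $i\in\mathcal J$, $j\in\mathcal I$ and all large $k$. By Fatou's lemma, the expectation of $\|C^{-1}\|_F^2$ over this event is at most $W^2$. Therefore
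$$\mathbb P((A,q)\in\mathcal B)\le9t^2W^2.\tag{10}$$

**Step 4: changing the unqueried part of $A$.** In case (ii), give the algorithm $r$ and $b$, simulate it by products with $A$ and $A^T$, and extend its output $\hat x$ by $\hat\lambda=b-A\hat x$. In both cases, append $A\hat x$ and $A^T\hat\lambda$ to the queries. On $\mathcal G$, for large $n$, the total number of queries is less than the order of $C$.

The transcript consists of $q$, the algorithm's random choices, and all queries and answers. Let $\hat{\mathcal J}$ and $\hat{\mathcal I}$ be the coordinates of $\hat x$ and $\hat\lambda$ with modulus less than $1-\gamma/2$. Let $\Pi$ and $\Pi'$ be the projectors onto the orthogonal complements of the vectors queried with $A^T$ and with $A$, respectively.

Each answer imposes linear conditions on a Gaussian matrix. By induction on the queries, the transcript determines $A-\Pi A\Pi'$, and conditionally $\Pi A\Pi'$ is distributed as $\Pi G\Pi'$ for an independent copy $G$ of $A$.

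Make the following measurable choices.

1. From the transcript, choose a unit vector $v$ supported on $\hat{\mathcal J}$ that is orthogonal to all vectors queried with $A$ and to all answers of $A^T$. Conditionally, $Av$ is $N(0,\Pi/n)$ and is independent of $A(I-vv^T)$.
2. From the transcript and $A(I-vv^T)$, choose a unit vector $\nu$ supported on $\hat{\mathcal I}$ such that $\nu^TAy=0$ for all $y\perp v$ supported on $\hat{\mathcal J}$.
3. Put $u=\Pi\nu/\|\Pi\nu\|$, $\zeta=u^TAv$ and
$$A'=A-(1-t)\zeta uv^T.$$

If a choice is impossible or $\Pi\nu=0$, put $A'=A$.

Given the transcript, $A(I-vv^T)$ and $(I-uu^T)Av$, the number $\zeta$ is $N(0,1/n)$. Passing to $A'$ replaces $\zeta$ by $t\zeta$, whose density is at most $1/t$ times that of $\zeta$. By (10),
$$\mathbb P((A',q)\in\mathcal B)\le t^{-1}\,\mathbb P((A,q)\in\mathcal B)\le9tW^2=o(1).\tag{11}$$

**Step 5: success on $\mathcal G$ implies $(A',q)\in\mathcal B$.** Suppose that $\mathcal G$ holds, the algorithm succeeds, and $n$ is large. Then $\hat z=(\hat x,\hat\lambda)$ satisfies $\|\hat z-z^*\|\le4n^{-40}$. Thus $\hat{\mathcal J}=\mathcal J$ and $\hat{\mathcal I}=\mathcal I$, and $v$ and $\nu$ exist.

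We identify $v$ and $\nu$ with their restrictions to $\mathcal J$ and $\mathcal I$. Then $C^T\nu=\xi v$, where $\xi=\nu^TAv$. Since $C$ is nonsingular, $\xi\neq0$. As $Av=\Pi Av$, it follows that $\Pi\nu\ne0$ and $\xi=\zeta\,\nu^Tu$.

For $C'=A'_{\mathcal I\mathcal J}$ we get $C'^T\nu=t\xi v$. Moreover, $1-(1-t)\zeta v^TC^{-1}u_{\mathcal I}=t$, so the Sherman-Morrison formula gives
$$C'^{-1}=C^{-1}+\frac{(1-t)\zeta}{t}\,C^{-1}u_{\mathcal I}\,v^TC^{-1}.$$
Since $|\xi|,|\zeta|\le3$, we conclude that $1/(3t)\le\|C'^{-1}\|\le4n^{14}$.

Let $M'$ be the matrix $M$ with $A'$ in place of $A$. Because $v\perp\hat x$ and $u\perp\hat\lambda$, we have $(M'-M)\hat z=0$. Hence $\|(M'-M)z^*\|\le12n^{-40}$. Define $h$, supported on $F$, by
$$M'_{FF}h_F=-\big((M'-M)z^*\big)_F.$$
By (9), $\|h\|=O(n^{-12})$. The residual $M'(z^*+h)-q$ vanishes on $F$, and elsewhere it differs from $Mz^*-q$ by $O(n^{-12})$. Both changes are smaller than the margins in Step 2. Thus $z^*+h$ is a regular solution for $(A',q)$ with the same free set, and $(A',q)\in\mathcal B$.

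By (11), the probability of success is at most $\mathbb P(\mathcal G^c)+o(1)=o(1)$. ∎

## 6 Conclusion

When $r$ and $b$ have independent entries of bounded density, and the variables and multipliers are confined to boxes, the cost of finding the optimal active set can be bounded without any condition number of $Q$ or $A$. For bounded $\phi$, $R$, $B$, $\|Q\|$, $\|A\|$ and $1/\delta$, the PAL-APG method needs logarithmically many outer steps and $\tilde O(\sqrt{n(m+1)})$ matrix-vector products. If the multiplier bound is inactive, a single linear system then takes the place of the homotopy tracking.

For box constraints, the bound is sharp for APG up to logarithms. Among all algorithms based on products, we have proved near-optimality only for computing an accurate solution in the two regimes of Theorem 5. It remains open whether some other algorithm needs substantially fewer than $\sqrt n$ products for box-constrained problems with $\phi R\|Q\|=O(1)$.

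## References

1. Alberti, G., Ambrosio, L.: A geometrical approach to monotone functions in $\mathbb R^n$. Math. Z. 230 (1999)
2. Anagnostides, I., Sandholm, T.: Convergence of $\log(1/\epsilon)$ for gradient-based algorithms in zero-sum games without the condition number: a smoothed analysis. NeurIPS (2024)
3. Bach, E., Black, A.E., Huiberts, S., Kafer, S.: Beyond smoothed analysis: analyzing the simplex method by-the-book. arXiv:2510.21613
4. Beck, A., Teboulle, M.: A fast iterative shrinkage-thresholding algorithm for linear inverse problems. SIAM J. Imaging Sci. 2 (2009)
5. Beier, R., Vöcking, B.: Typical properties of winners and losers in discrete optimization. SIAM J. Comput. 35 (2006)
6. Blum, A., Dunagan, J.: Smoothed analysis of the perceptron algorithm for linear programming. SODA (2002)
7. Braverman, M., Hazan, E., Simchowitz, M., Woodworth, B.: The gradient complexity of linear regression. COLT (2020)
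8. Burke, J.V., Moré, J.J.: On the identification of active constraints. SIAM J. Numer. Anal. 25 (1988)
9. Díaz, M., Izquierdo Lehmann, P., Lu, H., Yang, J.: Active set identification and rapid convergence for degenerate primal-dual problems. arXiv:2602.10436
10. Gordon, Y.: Some inequalities for Gaussian processes and applications. Israel J. Math. 50 (1985)
11. Hardy, G.H., Littlewood, J.E.: A maximal theorem with function-theoretic applications. Acta Math. 54 (1930); Riesz, F.: Sur un théorème de maximum de MM. Hardy et Littlewood. J. London Math. Soc. 7 (1932)
12. Liang, J., Fadili, J., Peyré, G.: Activity identification and local linear convergence of forward-backward-type methods. SIAM J. Optim. 27 (2017)
13. Mignot, F.: Contrôle dans les inéquations variationelles elliptiques. J. Funct. Anal. 22 (1976)
14. Mulmuley, K., Vazirani, U.V., Vazirani, V.V.: Matching is as easy as matrix inversion. Combinatorica 7 (1987)
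15. Nesterov, Y.: Gradient methods for minimizing composite functions. Math. Program. 140 (2013)
16. Rockafellar, R.T.: Augmented Lagrangians and applications of the proximal point algorithm in convex programming. Math. Oper. Res. 1 (1976)
17. Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer (1998)
18. Spielman, D.A., Teng, S.-H.: Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. J. ACM 51 (2004)
19. Spingarn, J.E., Rockafellar, R.T.: The generic nature of optimality conditions in nonlinear programming. Math. Oper. Res. 4 (1979)
20. Wang, G., Yu, B.: PAL-Hom method for QP and an application to LP. arXiv:1703.05010
21. Xiong, Z.: High-probability polynomial-time complexity of restarted PDHG for linear programming. arXiv:2501.00728
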